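# Off-Policy Imitation Learning with Unobserved Contexts via Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation of an expert who acts on a context that the learner cannot see. Swamy et al. (2022) bound the long-run imitation gap of on-policy learners by their limiting error, but that of off-policy learners only by the *sum* of their errors. We show that this sum can be replaced by zero. In recoverable, identifiable problems where the demonstrations' starting distribution remains reachable, demonstrations alone suffice to match the expert's average reward. This holds for general state and context spaces and allows deterministic experts. Without reachability, it is impossible for every off-policy learner. We also give a finite-horizon guarantee for restarting any cloned sequence model, and a lower bound for all off-policy learners. Together they locate a *phase transition*. If the clone's cumulative log-loss error after $n$ steps is at most $\sigma(n)$, the worst-case gap can be driven to zero if and only if $\sum_n e^{-\sigma(n)}=\infty$.

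## 1 Introduction

A sequence model trained on demonstrations learns that past actions reveal what the expert knows. At deployment those actions are its own, so an early guess can confirm itself for the rest of the episode. This is the *latching* effect (Ortega et al., 2021).

The main theorem of Swamy et al. (2022, Theorem 5.4) quantifies it. Their bounds on the limiting average imitation gap are $H\epsilon_{\rm on}(\infty)$ and $\epsilon_{\rm rew}(\infty)$ for the two kinds of on-policy learner. For off-policy learners the bound is
$$\Sigma_{\rm off}(\infty)=\sum_{t\ge1}\big(\epsilon_{\rm off}(t)+\delta_{\rm off}(t)\big).$$
Here the $\epsilon$'s are moment-matching errors, $\delta_{\rm off}$ is an identification error, and $H$ is a recoverability constant. A hidden context forces early errors, so the sum is typically large even with unlimited data. The authors conclude that interaction is needed to prevent latching.

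We show that it often is not. A clone with cumulative error $\Sigma$ still behaves acceptably with probability about $e^{-\Sigma}$, and the demonstrations also tell us what acceptable behavior looks like. The learner can therefore monitor the clone and restart it with an empty history. ***When the learner can get back to where the demonstrations start, cumulative off-policy error governs how long it takes to match the expert, and leaves no permanent gap.*** Every failed attempt happens inside the single evaluated episode and is charged to the learner.

We make three contributions.

1. We construct an off-policy learner whose limiting gap is at most zero, with no assumption on cloning error (Theorem 4.3). Without our reachability condition, the optimal worst-case gap is $1-e^{-\Sigma}$, up to a factor $1-1/|\mathcal A|$ (Proposition 3.4).
2. We give a finite-sample, finite-horizon bound for restarting an arbitrary clone (Theorem 4.4). It removes latching on every identifiable instance of the causal bandit problem.
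3. We prove a lower bound for all off-policy learners (Theorem 5.1). It yields an exact criterion for when the gap can vanish uniformly (Corollary 5.2). For per-step errors $\alpha/t$, the criterion is $\alpha\le1$.

## 2 Related Work

Interaction is the standard remedy for compounding error (Ross et al., 2011), and Ortega et al. (2021) and Swamy et al. (2022) apply it to hidden contexts. The off-policy lower bound of the latter (their Theorem 5.5) concerns one policy in a problem with an absorbing failure state. It does not limit other off-policy learners in recoverable problems.

The closest positive result is that of Vuorio et al. (2024). They identify the interventional policy from infinitely many infinite demonstrations, each visiting every state-action pair infinitely often. This excludes deterministic experts. Shao et al. (2025) prove an offline bound of order $T^2(\epsilon+\delta)$ on the total gap, where $\delta$ measures hidden information. Foster et al. (2024) control cloning through a trajectory-level Hellinger distance, which generally stays bounded away from zero when the context is hidden. Sriraman et al. (2026) and Viano et al. (2026) separate offline from interactive imitation under noisy feedback and under value realizability, respectively.

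Detecting failure and retrying is an established idea in robot learning. Du et al. (2024) trigger retries with a value function learned from demonstrations. Xu et al. (2025) calibrate failure detectors by conformal prediction. Zheng et al. (2026) combine such a detector with returning to a checkpoint and clearing the policy's cache. We know of no guarantee that these methods match expert value.

Several of our tools are borrowed. The rank argument is that of conformal prediction (Vovk et al., 2005). Restarts as amplification go back to Luby et al. (1993), and random actions as a substitute for resets to Even-Dar et al. (2005). Our search over countably many policies follows de Farias and Megiddo (2006) and Ryabko and Hutter (2008), whose learners observe rewards.

## 3 The Cost of Latching in Off-Policy Imitation Learning

A contextual MDP has standard Borel state and context spaces $\mathcal S,\mathcal C$ and a finite action set $\mathcal A$ of size $A\ge2$. An episode draws a context $c\sim p$ and a state $s_1\sim p_1(\cdot|c)$, and then follows transitions $\mathcal T(\cdot|s,a,c)$. Rewards $r_t=r(s_t,a_t,c)$ are scaled to $[0,1]$. The expert plays $\pi^E(\cdot|s_t,c)$. The learner sees only the history $h_t=(s_1,a_1,\dots,s_t)$ and may use private randomness.

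We write $\mathbb E^\pi_c$ and $\mathbb E^E_c$ for expectations under $\pi$ and $\pi^E$ in context $c$. A further subscript $s$ fixes $s_1=s$. The average imitation gap is
$$\mathrm{AIG}(\pi,T)=\frac1T\,\mathbb E_{c\sim p}\Big[\mathbb E^E_c\sum_{t\le T}r_t-\mathbb E^\pi_c\sum_{t\le T}r_t\Big].$$

An *off-policy learner* receives $N$ independent expert trajectories $h_{T+1}$, without contexts or rewards, and outputs a policy $\hat\pi$. It has no simulator and cannot query the expert. It achieves *asymptotic value equivalence* (AVE) if $\limsup_T\mathbb E\,\mathrm{AIG}(\hat\pi,T)\le0$, where the expectation is over the demonstrations.

A *clone* is any fixed history-based policy $\pi$, for example one trained on a separate set of demonstrations. Its cumulative off-policy error is
$$\Sigma_c(n)=\sum_{t\le n}\mathbb E^E_c\,\mathrm{KL}\big(\pi^E(\cdot|s_t,c)\,\|\,\pi(\cdot|h_t)\big),\qquad \Sigma(n)=\mathbb E_{c\sim p}\Sigma_c(n).$$
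This is the log-loss counterpart of $\Sigma_{\rm off}$, and it also includes the error due to not knowing $c$. By the chain rule, $\Sigma_c(n)$ is the KL divergence between the laws of $h_{n+1}$ under $\pi^E$ and $\pi$.

**Problem 3.1 (Causal Bandit; Ortega et al., 2021).** The context is a uniformly random correct arm among $K$, and pulling it earns an unobserved reward of 1. The state is the previous reward, flipped with probability $\epsilon_{\rm obs}$. The first state is a uniform bit. The expert pulls the correct arm with probability $1-\epsilon_{\rm exp}$ and otherwise a uniformly random wrong arm.

When $\epsilon_{\rm exp}=0$ and $0<\epsilon_{\rm obs}<1$, exact cloning repeats its first arm forever. Its gap is $1-1/K=1-e^{-\Sigma(\infty)}$. To put this in general terms, we use the following versions of recoverability and identifiability.

**Assumption 3.2 (Recoverability).** There are $H<\infty$ and $g_c\in[0,1]$ such that $|\mathbb E^E_{c,s}\sum_{t\le n}r_t-ng_c|\le H$ for all $c,s,n$.

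**Assumption 3.3 (Identifiability).** For each $\ell$, the learner knows a finite class $\mathcal F_\ell$ of functions of $\ell$-step windows $h_{\ell+1}$. They take values in $[-G_\ell,G_\ell]$, where $G_\ell\ge1$. There are numbers $\delta_\ell\to0$ such that some $f^*\in\mathcal F_\ell$ satisfies, for all $c,s,\pi$,
$$\Big|\mathbb E^\pi_{c,s}\Big[f^*(h_{\ell+1})-\frac1\ell\sum_{t\le\ell}(g_c-r_t)\Big]\Big|\le\delta_\ell .$$

The learner is not told which member is $f^*$, and the other members are arbitrary. A class that is compact in the supremum norm can be replaced by a finite net. For finite $\mathcal S$, one may therefore use all functions with the given range.

Assumption 3.3 is stronger than the moment identifiability of Swamy et al. in being uniform over contexts and starting states. It is weaker in asking only for a hindsight estimate along the actions taken. If the expert has a bounded bias function, its advantages telescope in expectation to $\sum_t(r_t-g_c)$ plus a bounded term. Uniformly identified advantages, negated and averaged over the window, then give an $f^*$.

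**Proposition 3.4 (The Gap without Return).**

*(a) Under Assumption 3.2, every clone satisfies $\limsup_T\mathrm{AIG}(\pi,T)\le1-e^{-\Sigma(\infty)}$.*

*(b) For $2\le K\le A$, there is a family of problems satisfying Assumptions 3.2 and 3.3, with a common clone for which $\Sigma(\infty)=\log K$, such that the following holds. Every member admits a policy with zero gap, but every off-policy learner has, on some member,*
$$\limsup_T\mathbb E\,\mathrm{AIG}(\hat\pi,T)\ge(1-1/A)\big(1-e^{-\Sigma(\infty)}\big).$$

So these two assumptions alone do not let any off-policy learner escape its cumulative error. The expert may be able to recover its *reward* in a region that no demonstration visits.

## 4 A Restart Solution to the Latching Effect

### 4.1 Returning to the Demonstrations

**Assumption 4.1 (Return).** There are an integer $m$, a number $\zeta\in[0,\frac14]$, and a measurable $\beta_c>0$ with the following property. For every $c$ and $s$, some policy started at $s$, which may depend on $c$, stops within $m$ steps at a state whose law $\lambda$ satisfies
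$$\lambda(\cdot)\ge\beta_c\,p_1(\cdot\cap S_0\,|\,c)$$
for some set $S_0$ with $p_1(S_0|c)\ge1-\zeta$.

The learner needs to know $m$, but not the returning policy. No reset action is required.

**Proposition 4.2.** *Assumption 4.1 holds in each of the following cases.*

*(a) $\mathcal S$ is finite and the MDP of each context is communicating. Here $m=|\mathcal S|$ and $\zeta=0$.*

*(b) The expert is recoverable for all bounded state moments: for some $H'>0$ and all $c,s,s',n$ and measurable $\phi:\mathcal S\to[0,1]$,*
$$\Big|\mathbb E^E_{c,s}\sum_{t\le n}\phi(s_t)-\mathbb E^E_{c,s'}\sum_{t\le n}\phi(s_t)\Big|\le H'.$$
*Here $m=\lceil8H'\rceil$, $\zeta=\frac14$, $\beta_c=\frac12$, and $p_1$ is replaced by the law of the expert's state at a uniform time in $\{1,\dots,m\}$.*

In case (b), one records the demonstrations for $m$ extra steps and discards a random prefix. The upper bounds below hold from any initial state of the test episode, so they still apply.

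### 4.2 Monitoring a Clone with Demonstrations

Fix $\ell$ and $\gamma\le1$ with
$$\gamma\ge2(\delta_\ell+H/\ell),\qquad \gamma>0,\tag{1}$$
and write $\mathcal F=\mathcal F_\ell$ and $G=G_\ell$. Cut a trajectory $\tau$ into consecutive complete $\ell$-step windows $w_1,\dots,w_k$. Its *score* under $f\in\mathcal F$ is
$$Z_f(\tau)=\max_{0\le j\le k}\sum_{i\le j}\big(f(w_i)-\gamma\big).$$
Let $\theta_f(1)\ge\dots\ge\theta_f(N)$ be the sorted scores of the demonstrations, and let $M=\lceil\gamma N/|\mathcal F|\rceil$.

The policy $\mathrm{Restart}(\pi)$ repeats the following *attempt* until the episode ends.

1. Play a word drawn uniformly from all action sequences of length at most $m$, including the empty one.
2. Draw $J$ uniformly from $\{1,\dots,M\}$. Erase the history and run $\pi$ from the current state.
3. After each window, compute the scores of the trajectory since the erasure. If $Z_f>\theta_f(J)$ for some $f$, raise an *alarm* and end the attempt.

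Randomizing the threshold makes certain rejection of expert behavior rare, while keeping the expected threshold bounded independently of $N$. The exact criterion in Section 5 needs both properties.

### 4.3 Asymptotic Value Equivalence without Interaction

Our main result applies Restart to a countable family of policies and discards those that restart too often.

**Theorem 4.3 (Off-Policy AVE).** *There is an off-policy learner, depending only on $\mathcal S,\mathcal A,H,m$ and $(\mathcal F_\ell,G_\ell,\delta_\ell)_{\ell\ge1}$, with the following property. On every problem satisfying Assumptions 3.2, 3.3 and 4.1, and for any numbers of demonstrations $N_T\to\infty$,*
$$\limsup_{T\to\infty}\mathbb E\,\mathrm{AIG}(\hat\pi,T)\le0.$$

This is the conclusion that Swamy et al. obtain only for on-policy learners. The theorem gives no rate, and Theorem 5.1 shows that no uniform rate exists. A good clone supplies one.

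**Theorem 4.4 (Finite-Horizon Bound).** *Suppose Assumptions 3.2, 3.3, 4.1 and condition (1) hold. For any clone $\pi$, set*
$$L_c(n)=\sum_{i=0}^{n-1}\exp\Big(-\frac{\Sigma_c(i)}{1-\zeta}\Big),\qquad B=m+\frac{\ell G^2}{\gamma}\Big(3+\log\frac{|\mathcal F|}{\gamma}\Big).$$
*Then for all $1\le n\le T$,*
$$\mathbb E\,\mathrm{AIG}(\mathrm{Restart}(\pi),T)\le4\gamma+\frac HT+\frac{4|\mathcal F|\log(en)}N+\mathbb E_{c\sim p}\min\Big\{1,\frac{400A^mB}{\beta_cL_c(n)}\Big\}.$$

Informally, each attempt costs $B$ and lasts at least of order $\beta_cA^{-m}L_c(n)$ steps on average. The last term vanishes whenever $L_c(n)\to\infty$ for almost every $c$, which can happen even if $\Sigma(\infty)=\infty$.

**Corollary 4.5.** *In Problem 3.1, Restart applied to the exact behavioral clone achieves AVE for every $\epsilon_{\rm exp}\in[0,1]$ and every $\epsilon_{\rm obs}\ne\frac12$. Its parameters can be chosen without knowing either quantity.*

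Restarting thus removes the failures that Swamy et al. observed for cloning on identifiable instances of this problem.

## 5 A Phase Transition in the Off-Policy Error

We now show that the factors $A^m$ and $L_c$ are unavoidable. An *error budget* is a nondecreasing sequence $\sigma$ with $\sigma(0)=0$. Write $L_\sigma(T)=\sum_{n<T}e^{-\sigma(n)}$.

Fix $A\ge2$, $H\ge m\ge2$, a sequence $\delta_\ell\to0$, and bounds on each $|\mathcal F_\ell|$ and $G_\ell$. Let $\mathcal P(\sigma)$ consist of the problems that satisfy our three assumptions with these constants, $\zeta=0$ and $\beta_c=1$, each paired with a clone such that $\Sigma_c\le\sigma$ for all $c$. The learner is given the clone.

**Theorem 5.1 (Off-Policy Lower Bound).** *For every budget $\sigma$, horizon $T$ and off-policy learner with any number of demonstrations, some finite problem in $\mathcal P(\sigma)$ has*
$$\mathbb E\,\mathrm{AIG}(\hat\pi,T)\ge\Big(1-\frac{4L_\sigma(T)}T\Big)\frac{A^{m-1}}{A^{m-1}+4L_\sigma(T)}-\frac1T .$$
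*In this problem the reward is a known function of the state, and some history-based policy has gap at most $m/T$.*

An interactive learner could find that policy given enough episodes, so the bound measures the cost of being off-policy. For example, let $\sigma(n)=\Sigma\ge\log16$ for all $n\ge1$. The gap is then at least $\frac1{14}-\frac1T$ for $16\le T\le A^{m-1}e^\Sigma$. With enough demonstrations, Theorem 4.4 gives gap $O(\gamma)$ once $T\ge A^me^\Sigma B/\gamma$.

**Corollary 5.2 (Phase Transition).** *For any $N_T\to\infty$, some off-policy learner achieves*
$$\limsup_{T\to\infty}\ \sup_{\mathcal P(\sigma)}\ \mathbb E\,\mathrm{AIG}(\hat\pi,T)\le0$$
*if and only if $\sum_{n\ge0}e^{-\sigma(n)}=\infty$.*

Per-step errors $\alpha/t$ give $\sigma(n)=\alpha\log n+O(1)$, so uniform AVE is possible exactly when $\alpha\le1$. This is consistent with Theorem 4.3 because the hard problem depends on $T$. All proofs are in Appendix A.

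## 6 Conclusion

When the demonstrations' starting distribution stays reachable, early off-policy errors need not cause a permanent loss. Interaction still saves time, by a factor that can be exponential in the return time and in the cumulative error.

Our guarantees use finite action sets, log-loss error, and uniform forms of recoverability and identifiability. The finite-horizon bounds agree on the threshold and on the exponential factors. We have not determined the optimal dependence on the accuracy $\gamma$ or on $|\mathcal F|$.

## A Proofs

We use two standard facts. First, suppose adapted variables $X_i$ lie in an interval of length $b$ and have conditional means at most $-\mu<0$. By Hoeffding's lemma, $\exp(8\mu b^{-2}\sum_{i\le j}X_i)$ is a supermartingale. Ville's inequality then gives, for $z\ge0$,
$$\Pr\Big(\sup_j\sum_{i\le j}X_i\ge z\Big)\le e^{-8\mu z/b^2}.\tag{2}$$

Second, let $P_E,Q_E$ denote $P,Q$ conditioned on an event $E$, and let $\mathsf h\le\log2$ be the binary entropy. The chain rule gives
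$$\mathrm{KL}(P\|Q)\ge P(E)\Big[\log\frac1{Q(E)}+\mathrm{KL}(P_E\|Q_E)\Big]-\mathsf h(P(E)).\tag{3}$$

**Proof of Proposition 3.4.** (a) Fix $c$. Under the expert, Assumption 3.2 bounds the conditional mean of $\sum_{t<u\le T}(r_u-g_c)$ given $h_{t+1}$ by $H$ in absolute value. Hence
$$\mathbb E^E_c\Big(\sum_{t\le T}(r_t-g_c)\Big)^2\le(1+2H)T.$$
The event $E_T=\{\frac1T\sum_t r_t\ge g_c-T^{-1/4}\}$ therefore has expert probability tending to 1. By (3), its probability $q_T$ under the clone satisfies $\liminf q_T\ge e^{-\Sigma_c(\infty)}$. The gap in context $c$ is at most $H/T+T^{-1/4}+1-q_T$. The reverse Fatou lemma and Jensen's inequality give the claim.

(b) Let $\mathcal A=\{0,\dots,A-1\}$ and let $c$ be uniform on $\{0,\dots,K-1\}$. The family is indexed by $z\in\mathcal A^{\mathbb N}$. The initial state has reward 1. From it, action $c$ leads to an absorbing state with reward 1, and any other action leads to the corridor state $(1,1)$. Corridor state $(i,b)$ has reward $b$, and action $a$ there leads to $(i+1,\mathbf 1\{a=z_i\})$.

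The expert plays $c$ initially, 0 in the absorbing state, and $z_i$ at $(i,b)$. Assumptions 3.2 and 3.3 hold with $g_c=H=1$, $\delta_\ell=0$, and the single observable function $f^*=1-\frac1\ell\sum_t r_t$. The clone that guesses $c$ uniformly and then plays 0 has $\Sigma(\infty)=\log K$. Any policy that plays $z_i$ at $(i,b)$ has zero gap.

Draw the $z_i$ independently and uniformly. The demonstrations do not depend on $z$. The learner enters the corridor with probability at least $1-1/K$, and its action at $(i,b)$ is independent of $z_i$. Its gap averaged over $z$ is thus at least $(1-1/K)(1-1/A)(T-2)/T$. The reverse Fatou lemma yields a fixed $z$ with the claimed limit superior. ∎

**Proof of Proposition 4.2.** (a) A uniformly random word of length at most $|\mathcal S|$ leads from any state to any state with positive probability. Let $\beta_c$ be the least such probability.

(b) Stop the expert at a uniform time in $\{1,\dots,m\}$. Let $\lambda$ and $p'$ be the laws of the stopped state when starting from $s$ and from $p_1(\cdot|c)$. Their total variation distance is at most $H'/m\le\frac18$. Let $S_0$ be the positive set in a Hahn decomposition of $\lambda-p'/2$. Then $\lambda\ge p'/2$ on $S_0$, and $\frac12p'(S_0^c)\le p'(S_0^c)-\lambda(S_0^c)\le\frac18$. ∎

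### A.1 Three Lemmas on Attempts

Let $\mathcal D=(\tau^1,\dots,\tau^N)$ be the demonstrations. For a $T$-step trajectory $\tau$, define
$$\rho(\tau)=\min_{f\in\mathcal F}\#\{i:Z_f(\tau^i)\ge Z_f(\tau)\}.$$
Then $\tau$ raises no alarm exactly when $J\le\rho(\tau)$. Define the following functions of $(c,\mathcal D)$:
$$\eta=\Pr\nolimits^E_c(\rho=0),\qquad \kappa=\mathbb E^E_c\Big[\mathbf 1\{1\le\rho\le M\}\log\frac M\rho\Big],\qquad \bar\theta=\frac1M\sum_{j\le M}\theta_{f^*}(j).$$

**Lemma A.1 (Calibration).** *An expert trajectory satisfies $\Pr(Z_{f^*}\ge z)\le e^{-\gamma z/G^2}$ for $z\ge0$. Over independent $c$ and $\mathcal D$,*
$$\mathbb E\eta\le\frac{|\mathcal F|}{N+1},\qquad \mathbb E\kappa\le2\gamma,\qquad \mathbb E\bar\theta\le\frac{G^2}\gamma\Big(1+\log\frac{|\mathcal F|}\gamma\Big).$$

*Proof.* Condition on the context and the trajectory up to the start of a window. Assumptions 3.2 and 3.3 bound the mean of $f^*(w_i)$ under the expert by $\delta_\ell+H/\ell\le\gamma/2$. So (2), with $\mu=\gamma/2$ and $b=2G$, gives the tail bound.

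For $z\ge0$ we have $\bar\theta\le z+\frac1M\sum_i(Z_{f^*}(\tau^i)-z)_+$. Therefore
$$\mathbb E\bar\theta\le z+\frac NM\frac{G^2}{\gamma}e^{-\gamma z/G^2}.$$
Take $z=(G^2/\gamma)\log(N/M)$ and use $1\le N/M\le|\mathcal F|/\gamma$.

Among any $N+1$ numbers, at most $j+1$ have at most $j$ others that are at least as large. A fresh expert trajectory is exchangeable with the demonstrations, so a union bound gives $\Pr(\rho\le j)\le|\mathcal F|(j+1)/(N+1)$. The case $j=0$ bounds $\mathbb E\eta$. Since $\log(M/\rho)\le\sum_{j=\rho}^{M-1}1/j$ for $1\le\rho\le M$,
$$\mathbb E\kappa\le\sum_{j=1}^{M-1}\frac{\Pr(\rho\le j)}j\le\frac{2|\mathcal F|(M-1)}{N+1}\le2\gamma.\qquad∎$$

In the next two lemmas, we condition on $c$, $\mathcal D$, and everything that precedes a given attempt. Let $D\in\mathbb N\cup\{\infty\}$ be the number of steps the attempt would last if the episode never ended.

**Lemma A.2 (Survival).** *If $\zeta+\eta<1$, then for $0\le i<T$,*
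$$\Pr(D>i)\ge\frac{\beta_c}{2A^m}\exp\Big(-\frac{\Sigma_c(i)+\kappa+\log2}{1-\zeta-\eta}\Big).$$

*Proof.* Assume $\Sigma_c(i)<\infty$, as otherwise there is nothing to prove. Let $\lambda_u$ be the law of the state after playing the word $u$. The returning policy's action and stopping probabilities are at most 1, so its stopped law satisfies $\lambda\le\sum_u\lambda_u$. There are at most $2A^m$ words. The law of the clone's starting state therefore dominates $\frac{\beta_c}{2A^m}p_1(\cdot\cap S_0|c)$.

Let $P$ be the law of a $T$-step expert trajectory in context $c$. Let $Q$ be the law when $s_1\sim p_1(\cdot|c)$, the clone takes the first $i$ actions, and the expert takes the rest. Then $\mathrm{KL}(P\|Q)=\Sigma_c(i)$.

Put $E=\{s_1\in S_0,\ \rho\ge1\}$ and $v=\min\{1,\rho/M\}$. Thus $v$ is the probability over $J$ that the trajectory raises no alarm. If the whole trajectory raises none, then neither do its first $i$ steps. Hence
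$$\Pr(D>i)\ge\frac{\beta_c}{2A^m}\,Q(E)\,\mathbb E_{Q_E}v.$$
By the Donsker–Varadhan inequality,
$$\log\mathbb E_{Q_E}v\ge\mathbb E_{P_E}\log v-\mathrm{KL}(P_E\|Q_E)=-\frac\kappa{P(E)}-\mathrm{KL}(P_E\|Q_E).$$
Combining this with (3) gives
$$\log\big(Q(E)\,\mathbb E_{Q_E}v\big)\ge-\frac{\Sigma_c(i)+\kappa+\log2}{P(E)}.$$
Finally, $P(E)\ge1-\zeta-\eta$. ∎

**Lemma A.3 (Cost).** *For an attempt begun by time $T$, let $U$ be its number of steps within the horizon, and let $Y$ be the sum of $g_c-r_t$ over those steps. Then*
$$\mathbb E\big[Y-\tfrac32\gamma U\big]\le m+2\ell G+\ell\bar\theta.$$

*Proof.* The random word contributes at most $m$ to $Y$. A window cut off by the horizon contributes at most $\ell\le\ell G$.

Let $w_1,\dots,w_k$ be the complete windows. Whether a window is played and fits within the horizon is determined when it starts. Given the past, the clone acts within it as a history-based policy. By Assumption 3.3, the complete windows therefore contribute at most $\ell\,\mathbb E\sum_{i\le k}(f^*(w_i)+\delta_\ell)$ in expectation.

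The first $k-1$ windows raised no alarm, so $\sum_{i\le k}f^*(w_i)\le\gamma k+\theta_{f^*}(J)+G$. This also holds when $k=0$. Now use $\ell k\le U$, $\delta_\ell\le\gamma/2$, and $\mathbb E_J\theta_{f^*}(J)=\bar\theta$. ∎

### A.2 Upper Bounds

**Proof of Theorem 4.3.**

*A countable family of clones.* Choose refining finite partitions that generate the Borel sets of $\mathcal S$. Let $\pi_1,\pi_2,\dots$ enumerate the stationary Markov policies that have positive rational probabilities and are constant on the cells of one of these partitions. We claim that for every $c$ and $n$, some $\pi_j$ has $\Sigma_c(n)\le1$.

Let $\mu$ be the sum of the laws of $s_1,\dots,s_n$ under the expert. By martingale convergence, the cellwise $\mu$-averages of $\pi^E(\cdot|s,c)$ converge to it $\mu$-almost everywhere. Mix these averages with the uniform policy, giving the latter weight $\xi$. The per-state KL divergences are at most $\log(A/\xi)$. By dominated convergence, their integrals tend to a limit of at most $-n\log(1-\xi)$. Taking $\xi$ small and rounding to rationals proves the claim.

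*The learner.* For each level $k\ge1$, set $\gamma_k=2^{-k}$ and choose $\ell_k$ satisfying (1). Put
$$N^{(k)}=\frac{|\mathcal F_{\ell_k}|}{\gamma_k},\qquad b_k=\frac{G_{\ell_k}^2}{\gamma_k}\log\frac{N^{(k)}}{\gamma_k},\qquad B_k=m+\ell_k(2G_{\ell_k}+b_k).$$
Level $k$ is calibrated on the first $N^{(k)}$ demonstrations, so it has $M=1$ and $\kappa=0$.

The *candidates* are the pairs $(k,j)$ with $k,j,B_k\le T^{1/8}$ and $N^{(k)}\le N_T$. The learner goes through them in decreasing order of $k$, breaking ties by $j$. Candidate $(k,j)$ runs $\mathrm{Restart}(\pi_j)$ at level $k$. It is dropped at the end of an attempt if its $i$ attempts so far, lasting $t$ steps in total, satisfy
$$i>\gamma_kt/B_k+\sqrt T.$$
If no candidate remains, the learner acts arbitrarily.

*A good event.* Fix a level $k_*$, write $\gamma=\gamma_{k_*}$, and take $T$ large enough that $N^{(k_*)}\le N_T$. Call $(c,\mathcal D)$ *good* if $\eta\le\frac14$ at level $k_*$ and $\bar\theta\le b_k$ at every available level $k\ge k_*$. By Lemma A.1, the first condition fails with probability at most $4\gamma$. The second fails with probability at most
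$$\sum_{k\ge k_*}N^{(k)}e^{-\gamma_kb_k/G_{\ell_k}^2}=\sum_{k\ge k_*}\gamma_k=2\gamma.$$
Condition on a good pair.

*One candidate is rarely dropped.* Choose the least $n$ with $n\beta_c/(8e^2A^m)\ge2B_{k_*}/\gamma$. Then choose the least $j_*$ for which $\pi_{j_*}$ has $\Sigma_c(n)\le1$. Both depend only on $c$ and $k_*$. For large $T$, we have $n\le T$ and $(k_*,j_*)$ is a candidate.

By Lemma A.2, each attempt of this candidate satisfies $\Pr(D>i)\ge\beta_c/(8e^2A^m)$ for $i<n$. So $X=1-(\gamma/B_{k_*})\min\{D,n\}$ has conditional mean at most $-1$ and lies in $[1-n,1]$. The candidate is dropped only if a partial sum of these variables exceeds $\sqrt T$. By (2), this has probability at most $e^{-8\sqrt T/n^2}$. If it is not dropped, every step of the episode belongs to a level $k\ge k_*$.

*The total cost.* A level-$k$ candidate that uses $t$ steps begins at most $\gamma_kt/B_k+\sqrt T+1$ attempts. There are at most $T^{1/4}$ candidates. By Lemma A.3, the expected sum of $g_c-r_t$ over all attempts at levels $k\ge k_*$ is at most
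$$\tfrac32\gamma T+\gamma T+T^{1/4}\,T^{1/8}(\sqrt T+1).$$
The gap for a good pair is therefore at most
$$\tfrac52\gamma+H/T+2T^{-1/8}+e^{-8\sqrt T/n^2}$$
for all $T$ beyond a threshold that depends on $c$ but not on $\mathcal D$. Gaps never exceed 1, so dominated convergence over $c$ gives $\limsup_T\mathbb E\,\mathrm{AIG}\le\frac52\gamma+6\gamma$. The learner does not depend on $k_*$, and letting $k_*\to\infty$ finishes the proof. ∎

**Proof of Theorem 4.4.** Call $(c,\mathcal D)$ *good* if $\eta\le1/(4\log(en))$ and $\kappa\le1$. By Lemma A.1 and Markov's inequality, this fails with probability at most $4|\mathcal F|\log(en)/N+2\gamma$. Condition on a good pair, and note that $1-\zeta-\eta\ge\frac12$.

Let $x_i=\Sigma_c(i)/(1-\zeta)$. Whenever $x_i\le\log n$,
$$\frac{\Sigma_c(i)+\kappa+\log2}{1-\zeta-\eta}\le x_i+2\eta x_i+2+2\log2\le x_i+\tfrac52+\log4 .$$
The indices $i<n$ with $x_i>\log n$ contribute at most $1=e^{-x_0}$ to $L_c(n)$. The remaining indices thus contribute at least half of it. By Lemma A.2, each attempt satisfies
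$$\mathbb E[\min\{D,n\}\mid\text{past}]=\sum_{i<n}\Pr(D>i\mid\text{past})\ge\frac{\beta_cL_c(n)}{16e^{5/2}A^m}\ge\frac{\beta_cL_c(n)}{200A^m}.$$

Let $\nu$ be the number of attempts begun by time $T$. The event $\{j\le\nu\}$ is determined before attempt $j$, and $\sum_{j\le\nu}\min\{D_j,n\}\le T+n\le2T$. Taking expectations gives
$$\mathbb E\nu\le\frac{400A^mT}{\beta_cL_c(n)}.$$

Now sum Lemma A.3 over the attempts and apply Assumption 3.2. Since the gap also never exceeds 1, it is at most
$$\frac HT+\frac32\gamma+\min\Big\{1,\frac{400A^m(m+2\ell G+\ell\bar\theta)}{\beta_cL_c(n)}\Big\}.$$
This expression is nonnegative and concave in $\bar\theta$, which is independent of $c$. Lemma A.1 gives $\mathbb E(m+2\ell G+\ell\bar\theta)\le B$. Average using Jensen's inequality and add the probability of a bad pair. ∎

**Proof of Corollary 4.5.** Assumption 3.2 holds with $g_c=1-\epsilon_{\rm exp}$ and $H=0$. Pulling the correct arm with probability $\frac12$ makes the next state uniform. So Assumption 4.1 holds with $m=1$, $\zeta=0$ and $\beta_c=1$.

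Let $\bar o$ be the mean of the $\ell$ feedback bits in a window, and take
$$\mathcal F_\ell=\{u+v\bar o:\ u,v\in\ell^{-1}\mathbb Z\cap[-\ell,\ell]\}.$$
The statistic $g_c-(\bar o-\epsilon_{\rm obs})/(1-2\epsilon_{\rm obs})$ is unbiased for $\frac1\ell\sum_t(g_c-r_t)$ under every policy. Rounding its coefficients gives Assumption 3.3 with $G_\ell=2\ell$, and with $\delta_\ell=1/\ell$ once $\ell\ge1+1/|1-2\epsilon_{\rm obs}|$.

The exact clone is the conditional law of $a_t$ given $h_t$ under the uniform mixture of the $K$ expert laws. Each component has KL divergence at most $\log K$ from this mixture. The action terms in the chain rule for that divergence sum to $\Sigma_c(n)$, and the other terms are nonnegative. Thus $\Sigma_c(n)\le\log K$ and $L_c(T)\ge T/K$. With $\ell=\lceil\log T\rceil$, $\gamma=2/\ell$ and $n=N=T$, every term in Theorem 4.4 tends to zero. ∎

### A.3 Lower Bounds

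**Proof of Theorem 5.1.** Write $L=L_\sigma(T)$ and $R=A^{m-1}$.

*Checkpoints.* Define
$$k(n)=\min_{0\le j\le n}\big(\lfloor\sigma(j)/\log2\rfloor+n-j\big).$$
Then $k(0)=0$, the increments of $k$ lie in $\{0,1\}$, and $k(n)\log2\le\sigma(n)$. Also $2^{-k(n)}\le\sum_{j\le n}2e^{-\sigma(j)}2^{j-n}$, so
$$\sum_{n<T}2^{-k(n)}\le4L.\tag{4}$$
Call $i\in\{1,\dots,T\}$ a *checkpoint* if $k(i)>k(i-1)$.

*The problem.* Let $\mathcal A=\{0,\dots,A-1\}$, and let $\mathcal X$ be a set of $T^3$ labels. The context is a uniformly random function $c:\mathcal X\to\{0,1\}$. The problem has two fixed parameters, $z:\mathcal X\to\mathcal A$ and $y:\mathcal X\to\{0,1\}$. A state has three parts:

- a position, either on a *track* $1,\dots,T+1$ with reward 1, or in a *lock* $1,\dots,m-1$ with reward 0;
- a label $x\in\mathcal X$, drawn independently and uniformly at every step;
- a message in $\{0,1\}^{\mathcal X}$, set to $c\oplus y$ by every transition to a lock position, and to zero by every transition to a track position.

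Episodes start at track position 1 with the zero message. The *right action* is $c(x)$ at track checkpoints, 0 elsewhere on the track, and $z(x)$ in the lock. It advances the position by one, except that lock position $m-1$ leads to track position 1 and track position $T+1$ leads to itself. Every other action leads to lock position 1. The expert always plays the right action.

*The assumptions hold.* From any state the expert loses at most $m-1$ reward, which gives Assumption 3.2 with $g_c=1$. Assumption 3.3 holds with zero error for the class containing only the fraction of steps spent in the lock. From any state, at most one wrong action followed by at most $m-1$ right actions produces exactly the initial distribution. This gives Assumption 4.1 with $\zeta=0$ and $\beta_c=1$.

Let the clone play uniformly on $\{0,1\}$ at checkpoints and 0 elsewhere. Then $\Sigma_c(n)=k(\min\{n,T\})\log2\le\sigma(n)$, so the problem is in $\mathcal P(\sigma)$. A policy that knows $(z,y)$ can play 0 until it first enters the lock, decode $c$, and then act as the expert. Its gap is at most $m/T$.

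*No off-policy learner does well.* Draw $z$ and $y$ independently and uniformly. The demonstrations, the clone and the classes $\mathcal F_\ell$ do not depend on them. Condition on distinct test labels $x_1,\dots,x_T$. Labels are distinct with probability at least $1-1/T$.

The pairs $(c(x_t),z(x_t))$ are now independent and uniform. They are also independent of $c\oplus y$, the demonstrations and the learner's randomness. By induction, $h_t$ and $a_t$ are functions of those three objects and the pairs with index below $t$. Given the past, the learner's action is therefore right with probability at most $\frac12$ at a checkpoint, and with probability $1/A$ in the lock.

Let $W$ be the expected number of steps $t\le T$ spent in the lock. Every visit to the track after the first requires $m-1$ consecutive right actions starting in the lock. The expected number of visits is thus at most $1+W/R$. For $n<T$, a visit lasts more than $n$ steps within the horizon with conditional probability at most $2^{-k(n)}$. By (4), its expected length is at most $4L$. Hence
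$$T-W\le4L(1+W/R),\qquad\text{so}\qquad\frac WT\ge\Big(1-\frac{4L}T\Big)\frac R{R+4L}.$$
The expert earns 1 at every step, so the gap is the expected fraction of time spent in the lock. Removing the conditioning costs at most $1/T$. Some fixed $(z,y)$ has a gap at least as large as the average. ∎

**Proof of Corollary 5.2.** If the series converges to $L$, Theorem 5.1 bounds the limit inferior of the worst-case gap from below by $A^{m-1}/(A^{m-1}+4L)>0$.

Suppose it diverges. Given $\gamma\in(0,1]$, choose $\ell$ satisfying (1). Over $\mathcal P(\sigma)$, the quantities $B$ and $|\mathcal F_\ell|$ are uniformly bounded, and $L_c(n)\ge L_\sigma(n)\to\infty$. Fix $n$ so that the last term in Theorem 4.4 is at most $\gamma$ throughout the class. Since $N_T\to\infty$, the worst-case gap is at most $6\gamma$ for all $T$ beyond some threshold $T(\gamma)$.

At horizon $T$, use $\gamma=1/j$ for the largest $j\le T$ with $T(1/j)\le T$, and act arbitrarily if there is none. This $j$ tends to infinity, so the worst-case gap has limit superior at most zero. ∎
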